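# False-Name-Proof and Pareto Efficient Location of a Public Good on an Unweighted Graph Requires Hyperbolicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what shape a graph must have if one facility can be located on it by a deterministic, anonymous, false-name-proof and Pareto efficient social choice function. For a public good and unit edge lengths, we show that every such graph has Gromov hyperbolicity at most 8 and contains no distance-preserving cycle of length six or more. Conversely, every $\delta$-hyperbolic graph has a Pareto efficient function under which fake votes gain at most $12\delta+2$. When efficiency is measured by comparing the largest gain from a relocation with the largest loss, hyperbolicity determines the best achievable integer error up to constant factors. The necessary condition depends on its assumptions: every two-dimensional grid admits an exact function after an arbitrarily small change of its edge lengths, and for a public bad no distance-preserving subgraph is forbidden.

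## 1 INTRODUCTION

When identities cannot be verified, a voter may cast several ballots. A social choice function is *false-name-proof* if neither this nor lying ever helps her. In facility location, the alternatives are the vertices of a graph, and each agent ranks them by their distance from her own vertex. Whether false-name-proofness is compatible with Pareto efficiency then depends only on the graph.

Todo, Okada and Yokoo [15] examined trees, cycles and hypergrids. For a public good, the two properties are compatible on trees, ladders and cycles of length at most five. They are incompatible on longer cycles and on the other hypergrids. For a public bad, the answers on trees and cycles are the same.

Every graph on the positive side of this list looks like a tree from a distance, while long cycles and large grids do not. This suggests our question: *does resistance to fake votes force a graph to have the large-scale geometry of a tree?*

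A standard measure of this geometry is the Gromov hyperbolicity $\delta(\Gamma)$, the largest error with which four vertices satisfy the four-point condition for tree metrics. It is 0 for trees, 1 for ladders, and at least $\min\{l,m\}-1$ for the $l\times m$-grid. Our main theorem answers the question in this sense. For a public good on any unweighted graph, whatever its size and degrees, the two properties imply $\delta(\Gamma)\le 8$.

The exact converse is false, because the six-cycle has hyperbolicity 1. We therefore also allow an additive error $\varepsilon$ in false-name-proofness and in a quantitative form of efficiency (Definition 3). The least achievable positive integer $\varepsilon$ is then $\Theta(1+\delta(\Gamma))$. Table 1 lists the results.

**Table 1.** "Feasible" means that a deterministic, anonymous, false-name-proof and Pareto efficient function exists. Edges have unit length unless stated otherwise.

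| Preferences | Graphs | Result |
|---|---|---|
| Single-peaked | Any | Feasible $\Rightarrow\delta\le8$ (Thm. 1) |
| Single-peaked | Any | Feasible $\Rightarrow$ no distance-preserving $C_k$ with $k\ge6$ (Thm. 2) |
| Single-peaked | Bipartite | Feasible $\Rightarrow$ bottlenecks of radius 3 (Thm. 3) |
| Single-peaked | Any | Least error lies between $\delta/116$ and $12\delta+2$ (Thm. 4) |
| Single-peaked | 2-D grids, suitable lengths near 1 | Feasible (Thm. 5) |
| Single-dipped | Any | Distance-preserving subgraph of a feasible graph (Thm. 6) |

## 2 RELATED WORKS

Todo, Iwasaki and Yokoo [14] studied false-name-proof location on continuous lines and trees, where the target rules of Klaus [10] have both properties. Nehama, Todo and Yokoo [12] constructed such functions for ZV-line graphs, which include trees, ladders, bicliques and block graphs. Osoegawa, Todo and Yokoo [13] considered wheels. These works and [15] give sufficient conditions or treat particular families. We know of no earlier bound on the geometry of all feasible graphs.

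The closest statement about arbitrary graphs is Lemma 1 of [15], which transfers impossibility from a distance-preserving subgraph to its host. Its proof identifies the Pareto efficient sets of the two graphs, but these sets can differ. For agents at $100,010,001$ in the cube, the vertex $110$ is efficient within the hexagon that omits $000$ and $111$, yet $000$ dominates it. We do not use that lemma. Our Theorem 2 proves the transfer for long cycles directly.

Our necessary conditions for exact functions use only manipulations that add identities. Resistance to these is a form of population monotonicity, whose link with false-name-proofness was studied by Bu [2]. Gordon [7] showed that efficient population monotonic location on a cycle is possible only for small polygons. He also showed that such rules have a status quo [8], which is the vertex $t$ in our proofs. Our anchors are a variable-population version of the option sets of Barberà and Peleg [1].

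Hyperbolicity was introduced by Gromov [9]. Chalopin et al. [3] characterized it by a cop and robber game, and Theorem 4 is a characterization of a similar kind by incentives. Its efficiency notion is modelled on Geoffrion's proper efficiency [6], and its rule is a coarse version of the target rule. For truthfulness without fake votes on discrete lines and cycles, see Dokow et al. [5].

## 3 PRELIMINARIES

Let $\Gamma=(V,E)$ be a finite connected graph with shortest-path distance $d$. Edges have length one, except in Section 4.5. A *geodesic* is a shortest path. A subgraph is *distance-preserving* if its own distance agrees with $d$.

A *profile* $\theta$ is a nonempty finite multiset of vertices, the locations of the agents. A *social choice function* $f$ maps each profile to a vertex, so it is deterministic and anonymous. Under *single-peaked* preferences an agent prefers vertices closer to her location. Under *single-dipped* preferences she prefers farther ones. Equidistant vertices are tied.

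**Definition 1 (False-Name-Proofness).** $f$ is *false-name-proof* if no agent can obtain a strictly preferred outcome by replacing her true report with a nonempty finite multiset of reports.

**Definition 2 (Pareto Efficiency).** A vertex *dominates* another if all agents weakly prefer it and some agent strictly prefers it. $f$ is *Pareto efficient* if its outcome is never dominated.

The *Gromov product* at a vertex $t$ is $(a|b)_t=\frac12\big(d(a,t)+d(b,t)-d(a,b)\big)$. The *hyperbolicity* $\delta(\Gamma)$ is the least $\delta\ge0$ such that
$$(a|c)_t\ge\min\{(a|b)_t,(b|c)_t\}-\delta \tag{1}$$
for all $a,b,c,t$. It is a multiple of $\frac12$. We use one standard fact [9; 4, Chapter 1]: if (1) holds for one fixed $t$ and all $a,b,c$, then $\delta(\Gamma)\le2\delta$.

We also use the following consequence of the triangle inequality. If $(p_0,\dots,p_n)$ is a geodesic, $z\in V$, and $i=\min\{d(p_0,z),n\}$, then
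$$d(p_j,p_i)\le d(p_j,z)\quad\text{for all }j. \tag{2}$$

Both of our bounds on hyperbolicity come from the next criterion.

**Lemma 1.** *Let $t\in V$, let $\mu:V^2\to V$ be symmetric, and let $\alpha,\beta,\gamma\ge0$. Suppose that for all $u,v$:*

1. *$d(u,\mu(u,v))+d(\mu(u,v),v)\le d(u,v)+\alpha$;*
2. *$d(x,y)\le|d(u,x)-d(u,y)|+\beta$ for all $x,y\in\{t\}\cup\{\mu(u,w):w\in V\}$;*
3. *$d(u,\mu(u,v))\le d(u,t)+\gamma$.*

*Then $\delta(\Gamma)\le\alpha+2\beta+2\gamma$.*

*Proof.* Given $a,b,c$, put $x=\mu(a,b)$ and $y=\mu(b,c)$. By the symmetry between $a$ and $c$, assume $d(b,x)\ge d(b,y)$. Condition 1 and condition 2 at $b$ give
$$d(a,c)\le d(a,x)+d(x,y)+d(y,c)\le d(a,b)-d(b,y)+d(y,c)+\alpha+\beta.$$
Conditions 2 and 3 at $c$ give
$$d(b,t)\le d(b,y)+d(y,t)\le d(b,y)+d(c,t)-d(c,y)+\beta+2\gamma.$$
Adding these yields $(a|c)_t\ge(a|b)_t-\frac12(\alpha+2\beta+2\gamma)$. Now apply the standard fact. ∎

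## 4 SINGLE-PEAKED PREFERENCES

From here through Section 4.3, preferences are single-peaked and $f$ is false-name-proof and Pareto efficient. We identify a nonempty set of vertices with the profile that has one agent on each of them. Since an agent can add identities,
$$v\in S\subseteq T\ \Longrightarrow\ d(v,f(S))\le d(v,f(T)). \tag{3}$$

Call $x$ an *anchor* of $u$, written $x\unlhd u$, if $x=f(S)$ for some set $S\ni u$. Thus the anchors of $u$ are the outcomes that an agent at $u$ cannot rule out. Let
$$g(a,b)=\min\{d(a,x):x\unlhd b\}.$$

Under the target rule on a rooted tree, anchors are ancestors. In general we cannot assume that $\unlhd$ is transitive, and this is the main difficulty. We begin with three lemmata that hold on every graph.

**Lemma 2.**

- *(a) The relation $\unlhd$ is reflexive. If $x\unlhd u$ and $x,u\in S$, then $d(u,f(S))\ge d(u,x)$.*
- *(b) If $x\unlhd v$ for all $v\in S$, then $d(v,f(S))\le d(v,x)$ for all $v\in S$.*
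- *(c) $g(a,b)=d(a,f(\{a,b\}))$ and $g(a,b)+g(b,a)=d(a,b)$.*
- *(d) If $a\unlhd b\unlhd c$, then $d(c,a)\ge d(c,b)$.*
- *(e) If $a\unlhd b\unlhd c$ and $a\ne b$, then $g(a,c)<d(a,b)$. In particular, $a\unlhd c$ if $a$ and $b$ are adjacent.*

*Proof.* (a) Efficiency gives $f(\{u\})=u$. Let $x=f(T)$ with $u\in T$. By (3), every agent in $T$ weakly prefers $x$ to $f(T\cup\{x\})$. An agent at $x$ strictly prefers $x$ to every other vertex, so efficiency forces $f(T\cup\{x\})=x$. Applying (3) to the agent at $x$ gives $f(\{x,u\})=x$. Now apply (3) to the agent at $u$.

(b) By (a), every agent in $S$ weakly prefers $x$ to $f(S\cup\{x\})$. As before, $f(S\cup\{x\})=x$, and (3) applies.

(c) Let $z=f(\{a,b\})$, which is an anchor of $b$. Take any $x\unlhd b$ and put $z'=f(\{a,b,x\})$. If $z'\ne x$, then $b$ weakly prefers $x$ to $z'$ by (a), and $x$ strictly does, so $a$ must strictly prefer $z'$. In either case $d(a,z)\le d(a,z')\le d(a,x)$, which proves the first identity. By (2), some vertex on a geodesic from $a$ to $b$ is weakly better than $z$ for both ends. Efficiency gives $d(a,z)+d(z,b)=d(a,b)$.

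(d) Since $g(b,c)=0$, part (c) gives $d(c,b)=g(c,b)\le d(c,a)$.

(e) Let $z=f(\{a,b,c\})$. By (a), $d(b,z)\ge d(b,a)>0$ and $d(c,z)\ge d(c,b)$. Since $b$ does not dominate $z$, we have $d(a,z)<d(a,b)$. Finally, $z\unlhd c$. ∎

**Lemma 3.** *Let $P=(p_0,\dots,p_n)$ be a geodesic. Then $f(P)\in P$. If $p_0\unlhd p_n$, then $p_0\unlhd p_i$ for all $i$, and of any two consecutive vertices of $P$ at least one is an anchor of $p_n$.*

*Proof.* By (2), every vertex outside $P$ is dominated by some $p_i$, so $f(P)\in P$. If $p_0\unlhd p_n$, Lemma 2(a) gives $d(p_n,f(P))\ge n$. Hence $f(P)=p_0$, and $p_0\unlhd p_i$ for all $i$.

Now let $p_j\unlhd p_n$ with $j<n$, and put $P'=(p_{j+1},\dots,p_n)$. By what we just proved, $p_j$ is an anchor of every vertex of $P'$. Lemma 2(b) gives $d(p_{j+1},f(P'))\le1$. So $f(P')$, an anchor of $p_n$, is $p_{j+1}$ or $p_{j+2}$. ∎

The next lemma describes how an anchor can be lost across one edge.

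**Lemma 4.** *Let $x\unlhd u$, and let $P=(p_0,\dots,p_D)$ be a geodesic from $x$ to $u$ with $D\ge2$. Let $v$ be a neighbor of $u$ of which $x$ is not an anchor.*

- *(a) $d(x,v)=D$, and $x$ has a neighbor $w$ with $w\unlhd x$, $w\unlhd v$ and $d(w,v)=D-1$.*
- *(b) If $D\ge3$, then $x\unlhd p_2\unlhd v$ and $d(p_2,v)=D-1$.*

*Proof.* (a) Let $w=f(P\cup\{v\})$. It is an anchor of $v$ and of every vertex of $P$, so $w\ne x$. By Lemma 2(a), $d(u,w)\ge D$, and hence $d(v,w)\ge D-1$.

Put $i=\min\{d(x,w),D\}\ge1$. By (2), every agent on $P$ weakly prefers $p_i$ to $w$, and $u$ strictly does. Efficiency therefore requires
$$D-1\le d(v,w)<d(v,p_i)\le D-i+1.$$
Thus $i=1$, $d(v,w)=D-1$ and $d(v,p_1)=D$. Since $D\ge2$, the vertex $w$ is adjacent to $x$, so $d(x,v)\le D$. If $d(x,v)=D-1$, then $v$ lies on a geodesic from $x$ to $u$, and Lemma 3 gives $x\unlhd v$. Hence $d(x,v)=D$.

(b) Since $d(p_1,v)=D$, the path $P'=(p_1,\dots,p_D,v)$ is a geodesic. Let $y=f(P')\in P'$. Lemma 2(b), applied to the common anchor $w$, gives $d(v,y)\le D-1$ and $d(p_1,y)\le2<D$. So $y$ is neither $p_1$ nor $v$. Then $x\unlhd y\unlhd p_1$, and Lemma 2(d) gives $d(p_1,y)\le d(p_1,x)=1$. Hence $y=p_2$. ∎

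### 4.1 Single-Peaked Preferences on General Graphs

As an agent walks through the graph, Lemma 4(a) replaces each lost anchor with a neighbor. These unit displacements could add up along a long walk. We use the replacement of Lemma 4(b) instead. Each such replacement moves the anchor by two, but the following lemma shows that any number of them costs only one in total.

**Lemma 5.**

- *(a) If $a\unlhd b\unlhd c$ and $d(a,b)\le3$, then $g(a,c)\le1$.*
- *(b) If $a\unlhd b$, $d(a,b)=2$ and $g(b,c)\le1$, then $g(a,c)\le1$.*

*Proof.* (a) By Lemma 2(e), only the case $d(a,b)=3$ needs an argument. Let $(u_0,\dots,u_k)$ be a geodesic from $b$ to $c$. By Lemma 3, $b\unlhd u_j$ for all $j$.

Starting from $a_0=a$, we construct common anchors $a_j$ of $b$ and $u_j$ such that $D_j=d(a_j,u_j)$ changes by at most one per step. Lemma 2(d) gives $D_j\ge j$. Together with $D_0=3$ and $D_1\ge2$, this keeps $D_j\ge2$ throughout.

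If $a_j\unlhd u_{j+1}$, put $a_{j+1}=a_j$. Otherwise let $a_{j+1}$ be the neighbor of $a_j$ given by Lemma 4(a). It is an anchor of $b$ by Lemma 2(e), and $D_{j+1}=D_j-1$.

If the second case occurs $F$ times, then $k\le D_k\le3+k-2F$. Hence $g(a,c)\le d(a,a_k)\le F\le1$.

(b) Take $b'\unlhd c$ with $d(b,b')\le1$. If $a\unlhd b'$, apply (a). Otherwise Lemma 4(a), with $D=2$, gives a common neighbor $w$ of $a$ and $b'$ with $w\unlhd b'$. By Lemma 2(e), $w\unlhd c$. ∎

**Lemma 6.** *If $x\unlhd u$ and $d(u,v)<d(u,x)$, then $g(x,v)\le1$.*

*Proof.* We use induction on $k=d(u,v)$. The case $k=0$ is trivial. Let $k\ge1$, so that $D=d(u,x)\ge2$, and let $u'$ be the neighbor of $u$ on a geodesic to $v$.

If $x\unlhd u'$, the induction hypothesis applies to $(x,u',v)$, because $k-1<D-1\le d(u',x)$.

Suppose that $x$ is not an anchor of $u'$. If $D=2$, then $v=u'$ and Lemma 4(a) gives the claim. If $D\ge3$, Lemma 4(b) gives a vertex $y$ with $x\unlhd y\unlhd u'$, $d(x,y)=2$ and $d(u',y)=D-1>k-1$. By induction $g(y,v)\le1$, and Lemma 5(b) gives $g(x,v)\le1$. ∎

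We can now show that the anchors of a vertex are lined up like ancestors in a tree, up to a constant error.

**Lemma 7.** *If $x\unlhd u$ and $y\unlhd u$, then $d(x,y)\le|d(u,x)-d(u,y)|+4$.*

*Proof.* Let $s=|d(u,x)-d(u,y)|$. First suppose that $s\le1$, and assume $d(x,y)>s+4$. Then $x,y\ne u$. We claim that $g(y,x)\le2$.

If $d(u,x)<d(u,y)$, this follows from Lemma 6. Otherwise let $q$ be the vertex at distance $d(u,y)-1$ from $u$ on a geodesic to $x$, so that $d(q,x)=s+1$. By Lemma 6 there is $w\unlhd q$ with $d(y,w)\le1$. Then
$$d(q,w)\ge d(x,y)-1-(s+1)>2\ge d(q,x).$$
A second use of Lemma 6 gives $g(w,x)\le1$, which proves the claim.

By symmetry, $g(x,y)\le2$. Lemma 2(c) then gives $d(x,y)\le4$, a contradiction.

Now suppose that $s\ge2$, with $x$ the farther vertex from $u$. By Lemma 3, a geodesic from $x$ to $u$ contains an anchor $x'$ of $u$ with $s'=d(u,x')-d(u,y)\in\{0,1\}$. Thus $d(x,y)\le(s-s')+(s'+4)$. ∎

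**Theorem 1.** *Let $\Gamma$ be a connected graph with unit edge lengths. If a false-name-proof and Pareto efficient social choice function exists for single-peaked preferences, then $\delta(\Gamma)\le8$.*

*Proof.* Put $t=f(V)$ and $\mu(u,v)=f(\{u,v\})$. Both are anchors of $u$. The conditions of Lemma 1 hold with $\alpha=0$ by Lemma 2(c), with $\beta=4$ by Lemma 7, and with $\gamma=0$ by (3). ∎

Thus four vertices that violate (1) for $\delta=8$ certify impossibility, whatever the rest of the graph looks like. Adding vertices or edges cannot help as long as their six mutual distances are preserved.

### 4.2 Single-Peaked Preferences on Graphs Containing Cycles

The threshold of [15] for cycles holds inside every graph. It is sharp, since $C_5$ admits a function with both properties [15].

**Theorem 2.** *Let $\Gamma$ have unit edge lengths and contain $C_k$, $k\ge6$, as a distance-preserving subgraph. For single-peaked preferences, no social choice function on $\Gamma$ is false-name-proof and Pareto efficient.*

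*Proof.* Suppose $f$ is such a function, and let $r=\lfloor k/2\rfloor\ge3$. Every arc of $r$ edges is a geodesic. By Lemma 4(a),
$$x\unlhd u,\quad uv\in E,\quad d(x,u)\ge2,\quad d(x,v)\ne d(x,u)\ \Longrightarrow\ x\unlhd v. \tag{4}$$
The outcome for an arc of $r$ edges lies on that arc and is an anchor of an end at distance at least two. Extending by (4), we can label the cycle $c_0,c_1,\dots$ so that $c_0\unlhd c_r$.

We have $c_0\unlhd c_2$ by Lemma 3, and $d(c_{r+2},c_0)=k-r-2<r=d(c_{r+2},c_2)$. By Lemma 2(d), $c_2$ is not an anchor of $c_{r+2}$. By (4), it is not an anchor of $c_{r+1}$ either. Lemma 4(b) then forces $c_0\unlhd c_{r+1}$.

So $c_0$ is an anchor of every vertex of the geodesic $P=(c_1,\dots,c_{r+1})$. Lemmata 2(b) and 3 give $f(P)\in\{c_1,c_2\}$. Since $c_2$ is excluded, $c_1\unlhd c_{r+1}$.

We have shown that $c_0\unlhd c_r$ implies $c_1\unlhd c_{r+1}$. Repeating the argument with the labels shifted by one gives $c_2\unlhd c_{r+2}$, a contradiction. ∎

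A shortest cycle of a graph is distance-preserving. Hence, among graphs without cycles of length at most five, the two properties are compatible exactly on trees.

### 4.3 Single-Peaked Preferences on Bipartite Graphs

On bipartite graphs a distant anchor is never lost, which gives a stronger resemblance to trees.

**Theorem 3.** *Let $\Gamma$ be a bipartite graph with unit edge lengths that admits a false-name-proof and Pareto efficient function for single-peaked preferences. If $x$ lies on a geodesic from $a$ to $b$, then every path from $a$ to $b$ passes within distance 3 of $x$.*

*Proof.* Let $P$ be the geodesic and $z=f(P)\in P$. We may assume that $x$ lies between $z$ and $a$, and that $d(x,a)>3$. By Lemma 3, one of the next two vertices from $x$ towards $a$ is an anchor $y$ of $a$.

Since $g(b,a)\le d(b,z)$, Lemma 2(c) gives $g(a,b)\ge d(a,z)>d(a,y)$. So $y$ is not an anchor of $b$. Every path from $a$ to $b$ therefore has an edge $uv$ such that $y$ is an anchor of $u$ but not of $v$. In a bipartite graph $d(y,u)\ne d(y,v)$, so (4) forces $d(y,u)\le1$. Hence $d(x,u)\le3$. ∎

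This is the bottleneck property of Manning [11]. By his theorem, it makes these graphs quasi-isometric to trees with absolute constants.

### 4.4 Single-Peaked Preferences on Hyperbolic Graphs

We now allow an additive error in both requirements.

**Definition 3 (Robustness).** For a positive integer $\varepsilon$, a function $f$ is *$\varepsilon$-robust* if the following hold at every profile.

- (R1) No agent can reduce her distance to the facility by more than $\varepsilon$ through a false-name manipulation.
- (R2) If a relocation of the facility reduces some agent's distance by $s>\varepsilon$, then it increases some agent's distance by at least $s-\varepsilon$.

Condition (R2) bounds the trade-off between gains and losses, which Definition 2 does not require. For this reason Theorem 1 is not a special case of the next result.

**Theorem 4.** *Let $\Gamma$ have unit edge lengths and hyperbolicity $\delta$, and let preferences be single-peaked.*

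- *(a) There is a Pareto efficient and $(12\delta+2)$-robust social choice function.*
- *(b) If there is an $\varepsilon$-robust social choice function, then $\delta\le116\varepsilon$.*

*Proof of (a).* Fix $t\in V$, write $|v|=d(t,v)$, and take all Gromov products at $t$. For the set $S$ of reported vertices, let $\rho(S)=\min_{a,b\in S}(a|b)$. Fix a geodesic from $t$ to some $a\in S$, and let $x=x(S)$ be its vertex with $|x|=\lfloor\rho(S)\rfloor$. Define $f(S)$ to be an undominated vertex that every agent weakly prefers to $x$.

We have $\rho(S)\le|x|+\frac12$ and $(a|x)=|x|$. By (1), every $v\in S$ satisfies
$$(v|x)\ge|x|-\delta,\qquad\text{that is,}\qquad d(v,x)\le|v|-|x|+2\delta. \tag{5}$$

*Condition (R2).* Let $y\in V$. Applying (1) to a pair that attains $\rho(S)$ gives some $v\in S$ with $(v|y)\le|x|+\delta+\frac12$. By (5) and (1), $(x|y)\ge(v|y)-3\delta-\frac12$. With $\kappa=8\delta+1$, it follows that
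$$d(v,y)-d(v,x)\ge|x|+|y|-2(v|y)-2\delta\ge d(x,y)-\kappa. \tag{6}$$
Taking $y=f(S)$ shows that $d(x,f(S))\le\kappa$.

If moving from $f(S)$ to $y$ gives some agent a gain of $s$, then $d(x,y)\ge s$. By (6), some agent loses at least $s-\kappa$ relative to $x$, and hence also relative to $f(S)$.

*Condition (R1).* A lone agent obtains her own vertex. Otherwise let the manipulator be at $v$, let $S'$ be the set of the other agents' locations, and put $S=S'\cup\{v\}$. A manipulation produces a set $T\supseteq S'$. Let $x'=x(T)$.

For $a,b\in S'$ we have $(a|b)\ge|x'|\ge(v|x')$. By (1), and (5) applied to $T$, we have $(v|a)\ge(v|x')-2\delta$. Also $(v|v)\ge(v|x')$. Hence $\rho(S)\ge(v|x')-2\delta$, and (5) gives
$$d(v,f(S))\le d(v,x(S))\le|v|-(v|x')+4\delta+\tfrac12\le d(v,x')+4\delta+\tfrac12.$$
Since $d(x',f(T))\le\kappa$, the gain is at most $12\delta+\frac32$. ∎

*Proof of (b).* Let $f$ be $\varepsilon$-robust. Write $f(a,b)$ for the outcome with two agents at $a$ and $b$, possibly equal, and put $h(a,b)=d(a,f(a,b))$. We prove five claims.

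**(A)** *If $z$ is the outcome of a profile with at least two agents, one of them at $b$, then $h(a,b)\le d(a,z)+\varepsilon$ for all $a$. In particular, $h(z,b)\le\varepsilon$ and $h(a',b)\le h(a,b)+d(a,a')+\varepsilon$.*

In the profile $(a,b)$, the agent at $a$ can produce the given profile. Apply (R1).

**(B)** *$d(a,b)\le h(a,b)+h(b,a)\le d(a,b)+2\varepsilon$.*

The first inequality is the triangle inequality. By (2), some vertex on a geodesic from $a$ to $b$ is weakly better than $f(a,b)$ for both agents. By (R2), each of them gains at most $\varepsilon$ from it.

**(C)** *If $h(x,u)\le s$ and $d(u,v)<d(u,x)-s-2\varepsilon$, then $h(x,v)\le s+3\varepsilon$.*

Let $D=d(u,x)$ and $z=f(x,u,v)$. By (A) and (B), $d(u,z)\ge D-s-\varepsilon>\varepsilon$. By (R2), moving the facility to $u$ costs some agent at least $D-s-2\varepsilon>d(u,v)$. This can only be the agent at $x$, who loses $D-d(x,z)$. So $d(x,z)\le s+2\varepsilon$, and (A) applies.

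**(D)** *If $h(x,u)\le\varepsilon$, then $h(q,u)\le11\varepsilon$ for every $q$ on a geodesic from $x$ to $u$.*

Choose $q$ on the geodesic to maximize $K=h(q,u)$, and suppose $K>11\varepsilon$. By (A), $d(q,x)\ge K-2\varepsilon$. So the geodesic has a vertex $q'$ at distance $8\varepsilon$ from $q$ towards $x$.

Let $z=f(q,u)$. Then $d(q,z)=K$ and $h(z,q)\le\varepsilon$, so (C) gives $h(z,q')\le4\varepsilon$. By (A) and (B),
$$h(u,q')\le d(u,z)+5\varepsilon\le d(u,q)-K+7\varepsilon.$$
Hence $h(q',u)\ge d(u,q')-h(u,q')\ge K+\varepsilon$, contradicting the choice of $q$.

**(E)** *If $h(x,u)\le\varepsilon$ and $h(y,u)\le\varepsilon$, then $d(x,y)\le|d(u,x)-d(u,y)|+56\varepsilon$.*

Assume $D=d(u,y)\le d(u,x)$. Fix geodesics from $u$ to $x$ and to $y$, and let $x_i$ and $y_i$ be their vertices at distance $i$ from $u$. It suffices to show $d(x_D,y)\le56\varepsilon$, which is clear if $D<14\varepsilon$.

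Otherwise put $x'=x_{D-4\varepsilon}$ and $y'=y_{D-14\varepsilon}$. By (C), $h(y,x')\le4\varepsilon$. By (D) and (C), $h(x_D,y')\le14\varepsilon$. By (A), both $h(y',x')$ and $h(x',y')$ are at most $19\varepsilon$. So (B) gives $d(x',y')\le38\varepsilon$, and $d(x_D,y)\le(4+38+14)\varepsilon$.

Finally, let $t$ be the outcome with two agents on every vertex, and put $\mu(u,v)=f(u,v)$. The conditions of Lemma 1 hold with $\alpha=2\varepsilon$ by (B), with $\beta=56\varepsilon$ by (A) and (E), and with $\gamma=\varepsilon$ by (A). Thus $\delta\le116\varepsilon$. ∎

### 4.5 Single-Peaked Preferences on Perturbed Grids

Lemma 4 uses the integrality of distances. This cannot be avoided: both Theorem 1 and the impossibility for two-dimensional grids in [15] fail when edge lengths are only approximately equal.

**Theorem 5.** *For every $l,m\ge2$ and $\eta>0$, the $l\times m$-grid has edge lengths in $[1,1+\eta]$ for which a false-name-proof and Pareto efficient function exists under single-peaked preferences.*

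*Proof.* Give the edge from $(i,j)$ to $(i+1,j)$ length $1+\lambda j$, and the edge from $(i,j)$ to $(i,j+1)$ length $1+\lambda i$. Choose $\lambda>0$ so that the added lengths of all edges sum to less than $\min\{1,\eta\}$. Then every weighted geodesic is an unweighted geodesic, and every strict preference of the unweighted grid is preserved. Let $f$ return the coordinatewise minimum of the reports.

Consider an agent at $v$. If she is alone, she obtains $v$. Otherwise let $c$ be the coordinatewise minimum of the other reports. Every outcome she can obtain is coordinatewise at most $c$. Among these vertices, the truthful outcome $\min(v,c)$ is the unique closest one to $v$ in the unweighted grid, and hence in the weighted grid. So $f$ is false-name-proof.

If the outcome is $(i,j)$, there are agents at $a=(i,j')$ and $b=(i',j)$, possibly the same agent, with $i'\ge i$ and $j'\ge j$. All unweighted geodesics from $a$ to $b$ stay in the rectangle they span and use the same number of edges in each direction. Only the path through $(i,j)$ uses a cheapest edge of the rectangle in its direction at every step. It is therefore the unique weighted geodesic. A vertex weakly preferred to $(i,j)$ by both $a$ and $b$ must lie on this path at the same position, so it equals $(i,j)$. Hence $f$ is Pareto efficient. ∎

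## 5 SINGLE-DIPPED PREFERENCES

Goods and bads have the same answers on trees and cycles [15]. On general graphs they differ: for a bad, there is no bound on hyperbolicity and no forbidden distance-preserving subgraph. The function below is the two-endpoint rule that [15] uses on trees.

**Theorem 6.** *Every connected graph $\Gamma$ with unit edge lengths is a distance-preserving induced subgraph of a graph that admits a false-name-proof and Pareto efficient function for single-dipped preferences.*

*Proof.* At one vertex of $\Gamma$, attach two new paths of equal length, greater than the diameter of $\Gamma$. Call their far ends $a$ and $b$. Distances within $\Gamma$ do not change.

For an agent in $\Gamma$, both $a$ and $b$ are best. For an agent on a new vertex of one path, the end of the other path is uniquely best. Return $a$ if some agent strictly prefers $a$ to $b$, and return $b$ otherwise.

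The outcome $a$ is chosen only when it is uniquely best for someone, and $b$ only when it is best for everyone. So the function is Pareto efficient. An agent misses her best outcome only when another agent's report forces $a$, and no manipulation removes that report. So the function is false-name-proof. ∎

## 6 CONCLUSIONS

For a public good on an unweighted graph, false-name-proofness and Pareto efficiency force hyperbolicity at most 8. For the approximate requirements of Definition 3, hyperbolicity is both necessary and sufficient, up to constant factors in the error.

Three questions remain open. First, the optimal constant in Theorem 1 lies between 1, attained by ladders, and 8. Second, we do not know whether Theorem 3 extends, with some constant, to non-bipartite graphs. Third, Theorem 5 invites a description of the graphs that become feasible after an arbitrarily small change of their edge lengths.
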